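# On the number of augmentations in submodular function minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cunningham's algorithm minimizes an integer-valued submodular function on $n$ elements, with absolute values at most $M$, in $O(n^3M\log Mn)$ augmentations. We determine how far this can be improved when $M$ is at least a constant multiple of $n$. The worst case of his greedy rule, taken over the choices it leaves open, is $\Theta(n^2M\log M)$. Another rule needs only $O(nM\log M)$ augmentations. No rule does better, if the initial convex combination is arbitrary and the Carathéodory step keeps as few points as possible. We also show that lexicographically shortest augmenting paths need not converge to the optimum, even with integer data.

## 1. Introduction

Let $g$ be an integer-valued function on the subsets of an $n$-element set $E$. Suppose that $|g|\le M$ and that $g$ is *submodular*:
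$$g(A)+g(B)\ge g(A\cup B)+g(A\cap B)\qquad(A,B\subseteq E).$$
Bixby, Cunningham and Topkis [3] proposed to minimize $g$ by improving a convex combination of extreme points of a polymatroid along augmenting paths. Cunningham [6] proved that a greedy choice of paths needs $O(n^3M\log Mn)$ augmentations. In Section 4.1 of that paper he considered two ways of removing the factor $M$. One was to find larger augmentations, and he gave an extreme point at which his argument meets an obstacle. The other, which he thought more promising, was to combine augmentations and perform them in a special order, as he had done for matroids [5].

Polynomial combinatorial algorithms were eventually found by Iwata, Fleischer and Fujishige [10] and by Schrijver [12], using different kinds of step. There are now randomized algorithms making $\tilde O(nM^2)$ evaluations [2], or $O(n^2\log n)$ evaluations in strongly polynomial time [9]. These results do not say whether the original method is actually slow. Nor do oracle lower bounds, such as the $\Omega(n\log n)$ bound of [4] for deterministic algorithms. The smallness of the guaranteed augmentation is identified in [10] as the weakness of the method, but we know of no earlier example of a long run. For maximum flows, the corresponding question about the greedy rule of Edmonds and Karp [8] was treated by Queyranne [11].

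We give matching upper and lower bounds for $M\ge32n$. The greedy method makes $O(n^2M\log M)$ augmentations, and some run from the zero vector makes $\Omega(n^2M\log M)$. A more careful search lowers the number to $O(nM\log M)$. This is optimal among all rules for choosing paths, because there is a run of length $\Omega(nM\log M)$ in which the augmenting path is always unique. That run begins at a prescribed combination, which the greedy method can reach from zero. Thus the choice of paths alone improves the bound of [6] by a factor of order $n^2$ and no more.

Both runs use the Carathéodory step that keeps the fewest points. Two further examples do not depend on that step. In the first, from a prescribed start, every run of the greedy method is of length $\Omega(nM\log M)$, and so is every run that always takes a largest augmentation. The second has four elements and starts at zero. On it these two methods need $\Omega(M)$ augmentations, while a shortest-path method modelled on [5] runs forever and stays bounded away from the optimum.

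## 2. Preliminaries

We recall the method as described in [6, Section 2]. Write $x(A)$ for $\sum(x_j:j\in A)$ and $e_j$ for the $j$th unit vector. An *instance* consists of an integer vector $x\ge0$ and an integer-valued polymatroid function $f$ (submodular, nondecreasing, $f(\emptyset)=0$). It is *$M$-bounded* if $x_j\le M$ and $|f(A)-x(A)|\le M$ for all $j$ and $A$.

The instance associated with $g$ is given by
$$x_j=g(E-j)-g(E),\qquad f(A)=g(A)-g(\emptyset)+x(A),\tag{1}$$
where elements with $x_j<0$ are discarded. It is $2M$-bounded when $|g|\le M$. Let $P(f)=\{y\ge0: y(A)\le f(A)\text{ for all }A\}$. Edmonds [7] proved that
$$\max\,(y(E):y\in P(f),\ y\le x)=\min\,(f(A)+x(E\setminus A):A\subseteq E).\tag{2}$$

The extreme points of $P(f)$ are the vectors $\langle j_1,\dots,j_t\rangle$, for sequences of distinct elements. Here component $j_l$ is $f(\{j_1,\dots,j_l\})-f(\{j_1,\dots,j_{l-1}\})$ and the other components are zero. A set $A$ is *tight* for $v$ if $v(A)=f(A)$. By [3], the tight sets of an extreme point $v$ are the lower ideals of a poset on the largest tight set $F$.

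We say that $v$ *supplies* the following edges, where $s$ is a new vertex.

- It supplies $(a,b)$ if $a$ covers $b$. The *length* of this edge is the number $\varepsilon>0$ for which $v+\varepsilon(e_a-e_b)$ is an extreme point.
- It supplies $(a,s)$ if $a\notin F$. The length is $\varepsilon=f(F+a)-f(F)$, and $v+\varepsilon e_a$ is an extreme point.

Lengths are positive integers. A set is tight exactly when $v$ supplies no edge leaving it.

A *state* is a convex combination $y=\sum\lambda_iv^i\le x$ of affinely independent extreme points, with positive *weights* $\lambda_i$. Its *gap* is the value of (2) minus $y(E)$. An edge of length $\varepsilon$ supplied by $v^i$ has *capacity* $\lambda_i\varepsilon$. Add a vertex $r$, with an edge $(r,a)$ whenever the *deficit* $x_a-y_a$ is positive.

An *augmenting path* is an $(r,s)$ dipath, together with a supplier for each edge after the first. Its *amount* $\delta$ is the minimum of the deficit of its first element and the ratios
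$$\frac{\text{capacity of an edge}}{\text{number of edges of the path having the same supplier}}.$$
An *augmentation* moves, for each supplied edge, weight $\delta/\varepsilon$ from the supplier to the neighbouring extreme point. This raises one component of $y$ by $\delta$. A *reduction* (the Carathéodory step) then expresses $y$ by an affinely independent subset of the points present. A reduction is *sparsest* if it keeps as few points as possible.

The *value* of a path is defined like its amount, with every denominator replaced by $n$. It is at most the amount. The *greedy method* chooses a path of largest value. It stops when no path has value at least $1/(Mn(n+1)^2)$, and the gap is then less than 1 [6]. The *largest-amount method* chooses a path of largest amount. A gap below 1 is what certifies a minimizer, so our lower bounds count the augmentations needed to reach such a gap.

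All our examples come from a familiar class of functions. Take subsets $S$ of $E$, each with at least two elements, and positive integer *costs* $\omega(S)$. Take integers $h_j>\sum(\omega(S):j\in S)$, and put
$$f(A)=h(A)-\sum(\omega(S):S\subseteq A).\tag{3}$$
This is a strictly increasing polymatroid function. If a sequence contains all of $S$, call the last element of $S$ in the sequence the *head* of $S$.

**Lemma 2.1.** *Let $f$ be given by (3), and let $v$ be generated by a sequence with element set $F$. For $j\in F$, $h_j-v_j$ is the total cost of the sets with head $j$. The poset of $v$ is the order on $F$ generated by placing each head above the other elements of its set. If $a$ covers $b$, the length of $(a,b)$ is the total cost of the sets that have head $a$ and contain $b$.*

**Proof.** The first assertion is immediate. Since $f$ is strictly increasing, tight sets lie in $F$. For $B\subseteq F$, $f(B)-v(B)$ is the total cost of the sets that have their head in $B$ but are not contained in $B$. This identifies the poset. Every linear extension gives the same heads. Choose one in which $a$ immediately follows $b$, and interchange them. The sets that change head are those described. ∎

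The next lemma shows that the examples also arise through (1).

**Lemma 2.2.** *For every $M$-bounded instance on $E$ there is an integer-valued submodular function $g$ on $E+o$, with $|g|\le3M$, whose associated instance has the same states, gaps and augmenting paths.*

**Proof.** Put $m_j=f(E)-f(E-j)$, so that $0\le m_j\le f(\{j\})\le2M$. Let $\varphi(A)=\max(m_j:j\in E\setminus A)$, with $\varphi(E)=0$. Extend the instance by $x_o=0$ and $f(A+o)=f(A)+\varphi(A)$.

The extension is submodular because $\varphi$ is submodular and nonincreasing. It is nondecreasing because $\varphi\ge0$ and, for $j\in E\setminus A$,
$$f(A+j)-f(A)\ge m_j\ge\varphi(A)-\varphi(A+j).$$
Deleting one element from $E+o$ does not change $f$. Hence (1), applied to $g=f-x$, returns $f$ and $x$.

Every point in a state has $v_o=0$. Removing $o$ from a tight set of such a point leaves a tight set. So the poset on $E$ is unchanged, and no edge enters $o$. ∎

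The extra element changes the denominator in the value of a path to $n+1$. All comparisons of values in our examples remain valid with this denominator.

## 3. A refined search

We save one factor of $n$ by a better estimate of slack, and another by limiting how often a path uses the same supplier. Throughout this section the instance is $M$-bounded, and
$$q=3(n+1)(3M+n).$$

**Lemma 3.1.** *For an extreme point $v$ and $A\subseteq E$, the slack $f(A)-v(A)$ is at most $3M$ plus the total length of the edges from $A$ to $s$ supplied by $v$.*

**Proof.** Let $F$ be the largest tight set. Then $v(A)\ge f(F)-f(F\setminus A)$, so
$$f(A)-v(A)\le[f(A)+f(F\setminus A)-f(A\cup F)]+[f(A\cup F)-f(F)].$$
The first bracket is unchanged when $f$ is replaced by $f-x$, so it is at most $3M$. The second is at most $\sum(f(F+a)-f(F):a\in A\setminus F)$. ∎

The following search adapts the tree-growing argument for rainbow paths; see Aharoni, Kotlar and Ziv [1].

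**Theorem 3.2.** *Given a state and $\delta>0$, one can find in $O(n^3)$ steps either*

(a) *an augmenting path of amount at least $\delta$; or*

(b) *a set $A$ with $f(A)+x(E\setminus A)<y(E)+q\delta$.*

**Proof.** Grow a tree with root $r$ and vertex set $A+r$. Initially it consists of the edges $(r,a)$ with $x_a-y_a\ge\delta$. Let $n_i$ count the tree edges supplied by $v^i$. Apply these rules as long as possible.

- If $v^i$ supplies an edge from $A$ to $E\setminus A$ and $\lambda_i\ge(n_i+2)\delta$, add that edge to the tree.
- If $v^i$ supplies an edge from $A$ to $s$ of capacity at least $(n_i+2)\delta$, stop and return the resulting path.

The $n_i$ never decrease, so each of the $O(n^3)$ pairs of an edge and a supplier need be examined only once.

Suppose that a path is returned. At most $n_i+1$ of its edges are supplied by $v^i$. If $n_i>0$, the test made when $n_i$ last increased gives $\lambda_i\ge(n_i+1)\delta$. Lengths are at least 1, so every edge of the path supplied by $v^i$ has capacity at least $(n_i+1)\delta$. This gives (a).

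Otherwise, consider a point $v^i$ for which the final $A$ is not tight. It supplies an edge leaving $A$. Whichever kind of edge this is, its rejection implies $\lambda_i<(n_i+2)\delta$. Moreover, each edge from $A$ to $s$ supplied by $v^i$ has capacity less than $(n_i+2)\delta$. Lemma 3.1 gives
$$\lambda_i(f(A)-v^i(A))\le(n_i+2)(3M+n)\delta .$$
Now $\sum n_i\le n$, there are at most $n+1$ points, and deficits outside $A$ are less than $\delta$. Therefore
$$f(A)+x(E\setminus A)-y(E)\le\big((3n+2)(3M+n)+n\big)\delta<q\delta.\qquad∎$$

**Corollary 3.3.** *From any state and with any reductions, a minimizer in (2) can be found with $O(n(M+n)\log Mn)$ searches and augmentations. The greedy method makes $O(n^2(M+n)\log Mn)$ augmentations.*

**Proof.** Begin with $\delta=M$. Augment when (a) occurs, and halve $\delta$ when (b) occurs. When (b) occurs with $q\delta\le1$, the set $A$ is a minimizer by integrality. The initial gap is at most $nM$, and after a halving the gap is less than $2q\delta$. So each of the $O(\log Mq)$ values of $\delta$ accounts for at most $2q$ augmentations.

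If the gap is $N>0$, then (b) is impossible for $\delta=N/q$. Hence some path has amount at least $N/q$, and therefore value at least $N/(nq)$. A greedy augmentation thus multiplies the gap by at most $1-1/(nq)$. No value exceeds the gap, so the stopping condition holds after $O(nq\log Mn)$ augmentations. ∎

The same argument shows that the largest-amount method brings the gap below 1 in $O(n(M+n)\log Mn)$ augmentations.

## 4. Matching lower bounds

Let $m\ge1$ and $k\ge2$, and let $L\ge2k+2$ be a multiple of $4m$. Put $\mu=0$ if $m=1$, and $\mu=1/(16m)$ otherwise. Let
$$C=\{c_1,\dots,c_m\},\qquad D=\{d_1,\dots,d_k\},\qquad E=\{p,b\}\cup C\cup D,$$
and write $d_0=b$. Define $f$ by (3), with these sets and costs.

| Set | Cost |
|---|---|
| $\{d_0,\dots,d_l\}$, for $1\le l\le k$ | $1$ |
| $C+d_l$, for $1\le l\le k$ | $1$ |
| $E-p$ | $1$ |
| $C+b$ | $L-k-1$ |

The vectors $h$ and $x$ are as follows.

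| | $p$ | $b$ | $c_i$ | $d_l$ ($l\ge1$) |
|---|---|---|---|---|
| $h$ | $4L$ | $4L$ | $4L$ | $4L-l$ |
| $x$ | $4L(1-\mu)$ | $L$ | $4L$ | $4L-l-1$ |

We have $x\le h$ and $h(E)-x(E)\le4L$, and the costs add up to $L+k$. So the instance is $4L$-bounded.

Listing subsets of $C$ and $D$ in order of subscripts, put
$$z=\langle p,C,D\rangle,\quad z'=\langle C,D\rangle,\quad w=\langle p,C,D,b\rangle,\quad u^i=\langle p,b,C-c_i,D,c_i\rangle.$$
By Lemma 2.1, $z$ agrees with $x$ on $C\cup D$, and
$$z'=z-4Le_p,\qquad w=z+3Le_b,\qquad u^i=w+L(e_b-e_{c_i}).\tag{4}$$
These points are therefore affinely independent.

For positive $\theta_1,\dots,\theta_m$ with sum $\sigma\le1/4$, let $X(\theta)$ be the state with weight $\theta_i$ on $u^i$, weight $(1-4\sigma)/3$ on $w$, and weight $\mu$ on $z'$. The remaining weight, which exceeds $1/2$, is on $z$. Points of weight zero are omitted. Then
$$y=x-L\sum\theta_ie_{c_i}.$$
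The same formulas with $\theta=0$ show that $x\in P(f)$. Hence the gap of $X(\theta)$ is $L\sigma$.

Lemma 2.1 gives all the supplied edges.

- The point $u^i$ supplies $(c_i,c_j)$ with length $L$ for $j\ne i$, the edge $(c_i,d_k)$ with length 2, and each $(d_l,d_{l-1})$ with length 1.
- The points $z,z',w$ supply the edges $(d_l,c_j)$, and $w$ also supplies the edges $(b,d_l)$, for $l\ge1$.
- Both $z$ and $z'$ supply $(b,s)$ with length $3L$, and $z'$ supplies $(p,s)$.

No edge enters $p$. So every $(r,s)$ dipath visits one or more elements of $C$ and then $d_k,\dots,d_1,b,s$. Let $P_i$ be the path $r,c_i,d_k,\dots,d_1,b,s$, with its last edge supplied by $z$ and its other $k+1$ supplied edges by $u^i$. Its amount is $\theta_i/(k+1)$ and its value is $\theta_i/n$.

An augmentation along $P_i$ moves most of the weight of $u^i$ to new points. The next lemma shows that the sparsest reduction moves almost all of it back.

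**Lemma 4.1.** *Augment $X(\theta)$ along $P_i$ by any $\delta$ with $0<\delta\le\theta_i/(k+1)$. The reduction has exactly two possible outcomes. The one with fewer points is $X(\theta')$, where $\theta'$ is obtained by subtracting $\delta/L$ from $\theta_i$.*

**Proof.** The augmentation creates the points
$$v^0=u^i+2(e_{c_i}-e_{d_k}),\qquad v^l=u^i+e_{d_l}-e_{d_{l-1}}\quad(1\le l\le k).$$
It removes weight $(k+\frac12)\delta<\theta_i$ from $u^i$, and moves weight $\delta/(3L)$ from $z$ to $w$. Thus the points present are $v^0,\dots,v^k$ and all the points of $X(\theta')$. By (4),
$$\tfrac12v^0+v^1+\dots+v^k=\big(k+\tfrac12-\tfrac1L\big)u^i+\tfrac1Lw.\tag{5}$$

The points of $X(\theta')$ agree on $D$. So in any affine dependency the components in $D$ force the coefficients of $v^0,\dots,v^k$ to be proportional to $(\frac12,1,\dots,1)$. The remaining points are independent, so (5) is the only dependency, up to a scalar.

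The representations of the new $y$ therefore form a segment, whose ends are the possible outcomes. One end is $X(\theta')$, which discards $k+1\ge3$ points. The other discards only $u^i$, or $w$, or both. ∎

In particular, the usual elimination procedure performs the sparsest reduction for one of the two choices of sign in (5).

**Lemma 4.2.** *Some run of the greedy method leads from $y=0$ to the state $X(\theta)$ with every $\theta_i=1/(4m)$. It needs no reductions.*

**Proof.** No length exceeds $4L$. So $r,p,s$ is a greedy first choice, and $r,b,s$ with supplier $\langle p\rangle$ is a greedy second choice. They remove the deficits of $p$ and $b$. They leave weights $1/4$, $3/4-\mu$ and $\mu$ on $\langle p,b\rangle$, $\langle p\rangle$ and $0$.

We now extend these points, one element at a time, along the sequences defining $u^1$, $z$ and $z'$ respectively. (The third point is absent if $m=1$.) Each extension will move the whole weight of the point.

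At each point the next element $j$ gives a longest edge $(j,s)$ among those with $j\in C\cup D$. Indeed, a next element in $C$ gives length $4L$, except for the last element of $u^1$, which gives $3L$ and has no competitor. A next element $d_l$ gives $4L-l-1$, and later elements of $D$ give no more. In the first sequence, $c_1$ would at that time give at most $4L-(L-k-1)\le4L-k-1$.

At each step choose the planned extension whose edge $(j,s)$ has the largest capacity $\gamma$. Then $\gamma\ge3L/(16m)\ge3/4$. No edge enters $p$. The only possible edge entering $b$ is $(d_1,b)$, with capacity at most $1/4$. Consequently no path has value greater than $\gamma/n$.

All points involved, including the extended one, are at most $x$ on $C\cup D$. Hence the deficit of $j$ is at least $\gamma$. The path $r,j,s$ therefore has value $\gamma/n$ and amount $\gamma$. It is a greedy choice, and it performs the extension.

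For $m>1$ we make one change. The planned capacities of the third point are at most $L/4$, and those of the other two are at least $3L/4$. So $u^1$ and $z$ are complete before the third point is extended. To append $c_j$, $j\ge2$, to the third point, use the path $r,c_1,c_j,s$, with $(c_1,c_j)$ supplied by $u^1$.

Here $\gamma=L/(4m)$. Inductively $u^1$ has weight at least $2/(4m)$, so both the capacity of $(c_1,c_j)$ and the deficit of $c_1$ exceed $\gamma$. This path also has value $\gamma/n$ and amount $\gamma$. It performs the extension, and moves weight $1/(4m)$ from $u^1$ to $u^j$. The points $u^j$ do not affect the bounds in the preceding paragraphs.

The final state is the one required. Throughout, components $p$ and $b$ distinguish the three groups of points, and the $u^j$ are independent by (4). So the points present are always affinely independent. ∎

**Theorem 4.3.** *Let $n\ge5$ and $M\ge32n$. There is an $M$-bounded instance on $n$ elements, with a state reachable from zero by the greedy method, such that the following holds. Starting at this state and using sparsest reductions, every rule for choosing augmenting paths needs $\Omega(nM\log M)$ augmentations to bring the gap below 1. This remains true if the rule may augment by less than the full amount.*

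**Proof.** Take $m=1$ and $k=n-3$. Let $L$ be the largest multiple of $4m$ with $4L\le M$. Then $L\ge M/8\ge4n$. Start at $X(1/4)$.

In each state $X(\theta)$ the only augmenting path is $P_1$. By Lemma 4.1 the next state has the same form, and its gap is at least $1-1/Q$ times the old one, where $Q=(k+1)L$. The initial gap is $L/4$. Since $(1-1/Q)^{Q-1}\ge1/e$, at least $(Q-1)\ln(L/4)$ augmentations are needed. ∎

**Theorem 4.4.** *Let $n\ge5$ and $M\ge32n$. The maximum number of augmentations of the greedy method, over all $M$-bounded instances on $n$ elements and all runs starting at $y=0$, is $\Theta(n^2M\log M)$. This order is attained with sparsest reductions.*

**Proof.** The upper bound is in Corollary 3.3. For the lower bound take $m=\lfloor(n-2)/2\rfloor$ and $k=n-2-m$, and define $L$ and $Q$ as above. Begin with the run of Lemma 4.2.

In $X(\theta)$ every path uses $(d_1,b)$, and so has value at most $\max_j\theta_j/n$. Thus $P_i$ is a greedy choice whenever $\theta_i$ is largest. By Lemma 4.1, using $P_i$ multiplies $\theta_i$ by $1-1/Q$. We may therefore use $P_1,\dots,P_m$ cyclically.

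Each round of $m$ augmentations multiplies the gap by $1-1/Q$. The run has at least $m\lfloor(Q-1)\ln(L/4)\rfloor=\Omega(n^2M\log M)$ augmentations. ∎

## 5. Arbitrary reductions

One might hope to escape these bounds by a better reduction. In our next example there is never anything to reduce. Say that a path has *best suppliers* if each of its supplied edges is taken from a point giving that edge the largest capacity.

**Theorem 5.1.** *Let $n\ge3$ and $M\ge32n$. There is an $M$-bounded instance on $n$ elements, with a state from which every sequence of augmentations with best suppliers needs $\Omega(nM\log M)$ steps to bring the gap below 1. The points in use remain affinely independent. Every run of the greedy or largest-amount method from this state is such a sequence.*

**Proof.** We may assume that $n=2m+1$, since an element with $h_j=1$ and $x_j=0$ can be added. Let $L=\lfloor M/4\rfloor$ and $E=\{b,a_1,\dots,a_m,c_1,\dots,c_m\}$. Give cost $L-1$ to $E$, cost 1 to $\{b,a_1,\dots,a_m\}$, and cost 3 to each $\{a_i,c_i\}$. Let every $h_j$ be $4L$, and put
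$$x_b=2L,\qquad x_{a_i}=4L-3,\qquad x_{c_i}=4L.$$
The instance is $4L$-bounded.

Let $z=\langle c_1,\dots,c_m,a_1,\dots,a_m\rangle$. Obtain $w$ by appending $b$. Obtain $t^i$ from $w$ by moving $a_i$ to the end, and $u^i$ from $t^i$ by moving $c_i$ to the end. Then
$$w=z+3Le_b,\qquad t^i=w+L(e_b-e_{a_i}),\qquad u^i=t^i+(L+2)(e_{a_i}-e_{c_i}).$$
These $n+1$ points are affinely independent.

For $0<\theta_i\le1/(4m)$, give weight $\theta_i$ to $u^i$ and weight $2\theta_i/L$ to $t^i$. These weights have a sum $\rho<1/2$. Give weight $(2-4\rho)/3$ to $w$ and weight $(1+\rho)/3$ to $z$. Then $y=x-(L+2)\sum\theta_ie_{c_i}$. As before, $x\in P(f)$, and the gap is $(L+2)\sum\theta_i$.

The only edge leaving $c_i$ is $(c_i,a_i)$, supplied by $u^i$ with length $L+2$. The edges entering $c_i$ come from $r$ and $a_i$. The only edge entering $s$ is $(b,s)$, supplied by $z$ with capacity at least $L$. Hence a dipath begins $r,c_i,a_i$, possibly visits further elements $a_j$, and ends $b,s$.

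An edge from $a_j$ to $b$ or to another $a_l$ has two suppliers: $t^j$, with capacity $2\theta_j$, and $u^j$, with capacity $\theta_j$. An augmentation with best suppliers therefore moves weight only among the listed points. By affine independence, if it starts at $c_i$ and has amount $\delta$, it just replaces $\theta_i$ by $\theta_i-\delta/(L+2)$. Since $\delta\le2\theta_i$, the new value is at least $\theta_iL/(L+2)\ge\theta_ie^{-2/L}$.

Start with every $\theta_i=1/(4m)$. By convexity, the gap after $N$ augmentations is at least $(L/4)e^{-2N/(mL)}$. So at least $(mL/2)\ln(L/4)$ augmentations are needed.

Finally, if $\theta_i$ is largest, the path $r,c_i,a_i,b,s$ with best suppliers has amount $2\theta_i$ and value $2\theta_i/n$. A path without best suppliers has at most half this amount and half this value. Neither method chooses such a path. ∎

We turn to the second suggestion of [6, Section 4.1]. A *pooled augmentation* sends as much as possible along one dipath, when every edge may draw on all of its suppliers and no point gives up more than its weight. This is a direct analogue of the grand augmentations of [5]. The *shortest-path method* chooses the lexicographically first shortest dipath, for a fixed order of $E$. It then makes either an ordinary augmentation, with any suppliers, or a pooled one.

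The example uses the four-vertex graph with which Edmonds and Karp [8] illustrate slow flow augmentation. There the trouble comes from using the middle edge. Here it comes from avoiding it.

**Theorem 5.2.** *For every even $L\ge256$ there is an $O(L)$-bounded instance on four ordered elements such that, starting at $y=0$ and with arbitrary reductions:*

(a) *every run of the greedy or largest-amount method needs $\Omega(L)$ augmentations to bring the gap below 1;*

(b) *every run of the shortest-path method is infinite, and its gap always exceeds $L/2$.*

**Proof.** Let $K=256$, $R=L+K$ and $W=2L+2R+1$. The elements, in order, are $d,a,b,c$. Give cost $L$ to $\{a,c\}$ and $\{b,d\}$, cost $R$ to $\{b,c\}$ and $\{a,d\}$, and cost 1 to $\{a,b\}$. Define $h$ and $x$ as follows.

| | $d$ | $a$ | $b$ | $c$ |
|---|---|---|---|---|
| $h$ | $10W$ | $4W$ | $3W$ | $2W$ |
| $x$ | $5W$ | $4W-L/2$ | $3W-L/2-1$ | $2W$ |

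Adding $d$ to a set increases $f-x$. Among the eight sets without $d$, the minimum of $f-x$ is $-R$, attained at $\{a,b,c\}$. So the value of (2) is $x(E)-R$.

*The opening.* All three methods begin with $r,d,s$, which leaves weight $1/2$ on each of $\langle d\rangle$ and $0$. They then extend both points by $a,b,c$, in that order, and the deficits suffice for all these extensions. For the shortest-path method this follows from the order of $E$. For the other two, note that the length of $(j,s)$ lies in $(h_j-W,h_j]$, whereas edges within $E$ have length less than $W$.

The state is now $\frac12\langle d,a,b,c\rangle+\frac12\langle a,b,c\rangle$. The nonzero deficits are $K/2$ at $a$ and $L+R$ at $c$. The only dipaths are $r,a,d,s$ and $r,c,b,a,d,s$, and the second has an edge of capacity $1/2$. All three methods choose the first, which removes the deficit of $a$. The gap is then $L$.

*An invariant.* Call a state *regular* if it satisfies three conditions:

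- $y$ agrees with $x$ on $a,b,d$;
- $y_c=x_c-L-R+\Delta$ for some $\Delta\ge0$;
- each point is generated by a sequence containing $a,b,c$, with $a$ before $b$.

Its gap is $L-\Delta$. The opening ends in a regular state with $\Delta=0$.

In such a sequence call each of $c,d$ *early*, *middle* or *late*, according as it precedes $a$, lies between $a$ and $b$, or follows $b$. An absent $d$ counts as late. The vector $(h_a-v_a,\ h_b-v_b-1,\ h_c-v_c)$ is the sum of one entry from each row below.

| | early | middle | late |
|---|---|---|---|
| $c$ | $(L,R,0)$ | $(0,R,L)$ | $(0,0,L+R)$ |
| $d$ | $(R,L,0)$ | $(0,L,0)$ | $(0,0,0)$ |

Its inner product with $(-L,R,K)$ is $K(L+R)$, plus $LR$ for each middle element. Its weighted average over the state is $(L/2,\ L/2,\ L+R-\Delta)$. So the average number $T$ of middle elements satisfies
$$LR\,T=K(L/2-\Delta).\tag{6}$$
In particular, $\Delta\le L/2$ and $T\le K/(2R)\le1/4$.

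*The available paths.* In a regular state there are three possible dipaths. Two are *short*: $r,c,a,d,s$ and $r,c,b,d,s$. The third is $r,c,b,a,d,s$, and its edge $(b,a)$ has capacity at most 1.

The suppliers of $(c,a)$ are the points with $c$ middle, and those of $(b,d)$ are the points with $d$ middle. Summed over all suppliers, the capacities of these two edges total $LT$. Each of the other three supplied edges of the short dipaths has total capacity at least $L/4$:

- The third coordinate of the table shows that $c$ is late with weight at least $1-\Delta/R\ge1/2$. These points supply $(c,b)$, with length $R$.
- It also shows that $c$ is early with weight at most $\Delta/(L+R)\le1/4$. By the first coordinate, $d$ is then early with weight at least $L/(4R)$. These points supply $(a,d)$, with length $R$.
- Since $v_d\ge9W$ whenever $d$ is present, $d$ is absent with weight at least $4/9$. These points supply $(d,s)$, with length at least $9W$.

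A state has at most five points, and the deficit of $c$ is at least $R$. Hence, if $T>0$, some short path has all capacities at least $LT/10$. Its amount is at least $LT/30$, and its value is at least $LT/(10n)$.

*The continuation.* An ordinary or pooled augmentation along a short dipath preserves regularity, and so does every reduction. The amount is at most $LT$. By (6), the new $T$ is therefore at least $(1-K/R)T$. Since $T>0$ after the opening, it stays positive under the shortest-path method. A short dipath always exists, and $\Delta<L/2$ throughout. This proves (b).

While $\Delta\le L/4$, equation (6) gives $32\le LT\le128$. Some short path then has amount greater than 1 and value greater than $1/n$. So the greedy and largest-amount methods choose short paths, and gain at most 128 each time. They make at least $L/512$ augmentations, which proves (a). ∎

## 6. Remarks

**6.1. The size of an augmentation.** Theorem 3.1 of [6] guarantees an augmentation of order $N/(n^3M)$ when the gap is $N$. For $M$-bounded instances with $M\ge n$, Theorem 3.2 raises this to order $N/(nM)$. In the states of Theorem 4.3 the only path has amount exactly $N/((n-2)L)$, where $L\ge M/8$. So for $M\ge32n$ the new guarantee is best possible up to a constant, whatever reductions are used.

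**6.2. Several paths at once.** After the opening, the proof of Theorem 5.2(b) applies to any step that moves the existing weights along the edges of both short dipaths at once, keeping $y$ nondecreasing and at most $x$. Such a step still gains at most $LT$. A blocking flow in the current digraph of shortest paths therefore does not restore convergence.

**6.3. Scope.** Theorem 4.3 allows every path but fixes the reduction. Theorem 5.1 allows every reduction but restricts the suppliers. Both prescribe the starting state, and we do not claim a lower bound for every rule started at zero. Our bounds also do not cover the refined augmentation step by which finiteness is obtained in [3]. Finally, we have not determined the worst case when $M$ is much smaller than $n$.
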